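# On Partial Optimal Transport: Going Below $1/\varepsilon$ Parallel Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel complexity of Partial Optimal Transport (POT) between two measures with at most $n$ support points. Nguyen et al. (2024) computed a feasible $\varepsilon$-approximate plan with $\widetilde O(n^2/\varepsilon)$ work and $\widetilde O(1/\varepsilon)$ depth. We improve both bounds with a randomized algorithm that takes $\widetilde O(n^2/\varepsilon^{3/4})$ work and $\widetilde O(1/\varepsilon^{3/4})$ depth. To our knowledge, this is the first algorithm with near-quadratic work in $n$ whose depth is polylogarithmic in $n$ and sublinear in $1/\varepsilon$, even for balanced Optimal Transport. It is a potential reduction method driven by electrical flows. Its main ingredient is a convex spectral regularizer that lets edge weights of near-linear total mass control all $n^2$ dual constraints.

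## 1 Introduction

Optimal Transport (OT) asks for the cheapest coupling of two measures of equal mass. Partial Optimal Transport (POT) allows unequal masses and prescribes how much mass must move (Chapel et al. 2020). Transport solvers are commonly run on parallel hardware, so their depth matters as well as their total work. In this section, masses and costs are normalized to be at most one.

Nguyen et al. (2024) solved POT to additive error $\varepsilon$ with $\widetilde O(n^2/\varepsilon)$ work and $\widetilde O(1/\varepsilon)$ depth. This matches the OT bounds of Blanchet et al. (2018) and Jambulapati et al. (2019). Later work sharpened the logarithmic factors for OT (Jambulapati and Tian 2023) and accelerated Sinkhorn for POT (Truong et al. 2026), without lowering the exponent of $1/\varepsilon$.

POT is also a minimum-cost flow problem, so it can be solved sequentially in $\widetilde O(n^2)$ time (van den Brand et al. 2020; see Wice 2026 for general graphs). The parallel algorithm of van den Brand et al. (2025) attains this work with depth $\widetilde O(\sqrt n)$. Algebraic matching algorithms have polylogarithmic depth but need at least matrix-multiplication work (Mulmuley et al. 1987). This leaves the following question:

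> *Can transport be approximated in depth polynomially smaller than $1/\varepsilon$, without a polynomial factor of $n$ in the depth or an extra one in the work?*

| Algorithm | Work | Depth |
|---|---|---|
| Dual extrapolation (Nguyen et al. 2024) | $n^2/\varepsilon$ | $1/\varepsilon$ |
| Matrix scaling (Blanchet et al. 2018) | $n^2/\varepsilon$ | $1/\varepsilon$ |
| Interior point (van den Brand et al. 2025) | $n^2$ | $\sqrt n$ |
| Potential reduction (**this paper**) | $n^2/\varepsilon^{3/4}$ | $1/\varepsilon^{3/4}$ |

*Table 1: Bounds for POT, up to logarithmic factors. Bounds for OT transfer by Lemma 1.*

We show that it can. Our contributions are as follows.

- We construct a convex regularizer on edge weights (Lemma 2). It ensures that the constraints endangered by a low-energy dual step have a small vertex cover, including constraints of negligible weight.
- We combine it with an electrical flow oracle (Lemma 3) to obtain a method with $\widetilde O(\varepsilon^{-1/2})$ rounds of $\widetilde O(\varepsilon^{-1/4})$ Laplacian solves each.
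- We deduce the last row of Table 1 for arbitrary marginals and costs, with an exactly feasible output (Theorem 5).

Our depth is below that of the interior point method when $\varepsilon\ge n^{-2/3+\Omega(1)}$. We do not improve the work of the flow algorithms. The result is theoretical, and its logarithmic factors are large.

## 2 Preliminaries

### 2.1 Notation

For positive weights $\omega$, write $\langle u,v\rangle_\omega=\sum_e\omega_eu_ev_e$, $\|u\|_\omega^2=\langle u,u\rangle_\omega$ and $\omega(B)=\sum_{e\in B}\omega_e$. Products and functions of vectors are entrywise, and $\mathbf e_i$ is a standard basis vector. We count real arithmetic operations, including $\exp$, $\log$ and Gaussian sampling. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides polylogarithmic factors.

We use the Johnson–Lindenstrauss lemma and four published results.

- **(T1)** For $q>1$, the map $(A,D)\mapsto\operatorname{tr}\big(D^{\frac{1-q}{2q}}AD^{\frac{1-q}{2q}}\big)^q$ is jointly convex on positive definite matrices (Frank and Lieb 2013, Proposition 3).
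- **(T2)** With high probability, a Laplacian system can be solved to relative error $\iota$ in the energy norm with near-linear work and polylogarithmic depth, each multiplied by $\log(1/\iota)$ (Sachdeva and Zhao 2023, Theorem 1.1).
- **(T3)** With high probability, a maximal matching can be found with near-linear work and polylogarithmic depth (Israeli and Itai 1986).
- **(T4)** A nonnegative matrix with marginal error $\rho$ can be rounded to a feasible OT plan within $\ell_1$ distance $2\|\rho\|_1$, using two diagonal scalings and a rank-one update (Altschuler et al. 2017, Lemma 7).

### 2.2 Partial Optimal Transport

Given $r,c\in\mathbb R^n_+$, $C\in\mathbb R_+^{n\times n}$ and $0<s\le\min\{\|r\|_1,\|c\|_1\}$, the POT problem is
$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad X\ge0,\quad X\mathbf 1\le r,\quad X^\top\mathbf 1\le c,\quad \mathbf 1^\top X\mathbf 1=s.$$
An *$\varepsilon$-approximate solution* is a feasible $X$ whose cost is within $\varepsilon$ of the minimum. We assume $C\neq0$ and put
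$$m=\|r\|_1+\|c\|_1-s,\qquad \kappa=\max\{1,\ m\|C\|_{\max}/\varepsilon\}.$$

## 3 Rounding Algorithm

A *normalized instance* is a balanced OT instance on a complete bipartite graph with vertex set $V=I\cup J$, where $|V|\le6n$. Its costs lie in $[0,1]$, and its masses $b_i\in(0,1]$ sum to $n$ on each side.

**Lemma 1 (Reduction to OT).** *With $\widetilde O(n^2)$ work and $\widetilde O(1)$ depth, finding an $\varepsilon$-approximate POT solution reduces to solving a normalized instance to additive error $n/\kappa$.*

The reduction uses the dummy points of Chapel et al. (2020). Nguyen et al. (2024) observed that an approximate solution of that extended problem can transport too much mass. We remove the excess by scaling the plan down. The proof is in Appendix B. From now on, $(C,b)$ is a normalized instance.

## 4 Connectivity Regularizer

Fix an odd integer $q$ with $|V|^{1/q}\le1.1$, and let $\gamma=(q-1)/(2q)$. For positive $z=(w,d)\in\mathbb R^{I\times J}\times\mathbb R^V$, define
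$$A=\mathrm{Id}+\sum_{ij\in I\times J}w_{ij}(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^\top,\qquad N_{ij}=(d_id_j)^{-\gamma}A_{ij},$$
$$R(z)=\tfrac1q\operatorname{tr}N^q+2\gamma\|d\|_1-3\|w\|_1.$$
Put $Z_{ij}=(d_id_j)^{-\gamma}(N^{q-1})_{ij}$ and $Y_i=(N^q)_{ii}/d_i$. Differentiation gives
$$\partial_{w_{ij}}R=Z_{ii}+Z_{jj}+2Z_{ij}-3,\qquad \partial_{d_i}R=2\gamma(1-Y_i).\tag{1}$$
The entry $Z_{ij}$ measures how well short walks connect $i$ to $j$. Call $z$ *regular* if $Y_i\le9/8$ and $d_i\le e^{2q}$ for all $i$.

**Lemma 2 (Guarantees for $R$).** *The function $R$ is convex. At every regular $z$ the following hold.*

*(a) We have $d_i\ge1/2$ for all $i$, and all partial derivatives lie in $[-3,3/2]$. With high probability, they can all be estimated within $\nu$ using $\widetilde O(n^2q/\nu^2)$ work and $\widetilde O(q)$ depth.*

*(b) $\langle z,\nabla R(z)\rangle\ge\|z\|_1/20-2|V|$.*

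*(c) Let $\|\xi\|_\infty\le q^{-2}$ and $\phi=\nabla R(z(1+\xi))-\nabla R(z)$. Then $\|\phi\|_\infty=O(q)\|\xi\|_\infty$ and $\|\phi\|_z=O(q)\|\xi\|_z$. For $\nu>0$, the edges with $|\phi_{ij}|\ge\nu$ have a vertex cover of size $O(q^2/\nu^2)\|\xi\|_z^2$.*

*(d) Let $\pi\in\mathbb R^V$ and $0<\nu\le1$. The edges with $\partial_{w_{ij}}R\ge-1/2$ and $|\pi_i+\pi_j|\ge\nu$ have a vertex cover of size*
$$O(q^2/\nu^2)\sum_{ij}w_{ij}\min\{(\pi_i+\pi_j)^2,1\}.$$

The covers in (c) and (d) include edges of arbitrarily small weight. This is what removes the dependence on graph density. The proof is in Appendix C.

## 5 Electrical Flow Oracle

A *network* is a finite set of arcs. Arc $e$ has a capacity $x_e>0$, a length $\ell_e>0$ and a weight $\omega_e=x_e\ell_e$. Its incidence vector $a_e$ is either $\mathbf e_i+\mathbf e_j$ with $ij\in I\times J$, or $\pm\mathbf e_i$. For relative flow changes $\xi$ and potentials $\pi$, put
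$$\operatorname{div}\xi=\sum_ex_e\xi_ea_e,\qquad \zeta_e=\langle a_e,\pi\rangle/\ell_e.$$
The oracle either nearly realizes a target $h$ while almost preserving the marginals, or finds potentials correlated with $h$.

**Lemma 3 (Guarantees for the oracle).** *Let $0<\mu\le\vartheta$, $\delta,\beta\in(0,1]$ and $E>0$. Suppose all lengths are at least $\mu$, $\|h\|_\omega^2\le E$ and $\|h\|_\infty\le\delta\beta$. With $\lceil\sqrt{\vartheta/\mu}\,\rceil$ Laplacian solves, one can find one of the following.*

*(P) A vector $\xi$ with $\|\xi\|_\infty\le2\beta$, $\|\xi-h\|_\omega=O(\delta\sqrt E)$ and $\|\operatorname{div}\xi\|_1=O(E/(\beta\vartheta))$.*

*(D) Potentials $\pi$ with $\|\pi\|_\infty\le\vartheta$ and an arc set $B$ with*
$$\omega(B)=O(E/\beta^2),\qquad \sum_{e\notin B}\omega_e\zeta_e^2=O(E),\qquad\sum_{e\notin B}\omega_eh_e\zeta_e\ge\delta^2E/2.$$

The proof, in Appendix D, adapts the removal of congested edges and the averaging of electrical flows from Christiano et al. (2011).

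## 6 Potential Reduction

### 6.1 Setup

Let $L$ be the least odd integer above $c_0\log(2n\kappa)$, where $c_0$ is a sufficiently large absolute constant. Set
$$q=L,\quad\alpha=L^{-2},\quad\lambda=L^5,\quad\delta=L^{-5},\quad\beta=L^{-18},\quad\nu=L^{-34},\quad\mu=L^{-144}/\kappa.$$
The *scales* are the numbers $\sigma=\mu,2\mu,4\mu,\dots$ not exceeding $L^{-36}\sqrt\mu$. Let $\theta$ be the largest scale, $\vartheta=L^{-35}\theta$ and $\eta=L^{-21}\vartheta$. There are at most $L$ scales, and
$$\mu\le\vartheta,\qquad \eta\theta\le L^{-128}\mu,\qquad\mu^2\le\eta\le L^{-92},\qquad n/\mu\le e^{L/100}.\tag{2}$$

The algorithm stores potentials $y\in\mathbb R^V$, a *free plan* $F\in\mathbb R_+^{I\times J}$, and one pair $(w^\sigma,d^\sigma)$ per scale. Let $z$ collect these pairs, and let $R(z)$ be the sum of their regularizers. The current plan, marginal error and slacks are
$$X=F+\sum_\sigma\frac\mu\sigma w^\sigma,\qquad\rho=(X\mathbf 1,X^\top\mathbf 1)-b,\qquad S_{ij}=C_{ij}-y_i-y_j.$$

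A coordinate $k$ of $z$ is either an *edge coordinate* $(\sigma,ij)$ or a *vertex coordinate* $(\sigma,i)$. Put $t_k=S_{ij}/\sigma$ in the first case and $t_k=0$ in the second. Define
$$v_k=t_k+\partial_kR(z)+\alpha\log z_k,\qquad P(v)=e^{L-\lambda v},\qquad M_k=\lambda P(v_k).$$
Let $\rho^\pm$ be the positive and negative parts of $\rho$. The potential function $\Phi$ is given by
$$G=\sum_i(10\rho_i^++4\rho_i^-+y_i\rho_i),$$
$$\Psi=\langle F,S+3\mu\rangle+2G+2\mu\langle z,v\rangle,\qquad\Phi=\Psi+\mu\sum_kP(v_k).$$
The term $\Psi$ controls the duality gap. The penalty keeps $v\ge0$, which lets us apply Lemma 2(d) to every edge of small slack.

### 6.2 Algorithmic Development

In each round we compute $\tilde v$ with $\|\tilde v-v\|_\infty\le\nu$ and set $\tilde M_k=\lambda P(\tilde v_k)$. Put $\hat z_k=\max\{z_k,\eta\tilde M_k/(\delta\beta)\}$ on edge coordinates and $\hat z_k=z_k$ on vertex coordinates. For every coordinate, let
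$$\omega_k=\mu\hat z_k,\qquad h_k=\eta(\tilde M_k/\hat z_k-2).$$
The network has the following arcs, with those of zero capacity omitted.

| Arc | Incidence | Capacity | Length | Target |
|---|---|---|---|---|
| Free arc $ij$ | $\mathbf e_i+\mathbf e_j$ | $F_{ij}$ | $S_{ij}+3\mu$ | $-\eta$ |
| Ground arc, $\rho_i>0$ | $-\mathbf e_i$ | $\rho_i$ | $10+y_i$ | $-2\eta$ |
| Ground arc, $\rho_i<0$ | $\mathbf e_i$ | $-\rho_i$ | $4-y_i$ | $-2\eta$ |
| Edge coordinate $k=(\sigma,ij)$ | $\mathbf e_i+\mathbf e_j$ | $\mu z_k/\sigma$ | $\sigma\hat z_k/z_k$ | $h_k$ |

Below, $\|h\|_\omega$ is taken over all arcs and all vertex coordinates.

**Algorithm 1.** Initialize $y=-\mathbf 1$, $F_{ij}=b_ib_j/n$, $w_{ij}^\sigma=e^{-L}$, $d_i^\sigma=2$ and $H=4n$. While $H>n/(\kappa L)$, perform the following round.

1. **Oracle.** Apply Lemma 3 with $E=\|h\|_\omega^2+\eta^2H$.
2. **Move.** In case (D), set $y\gets y-\pi$. In case (P), do the following.
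   - Set $\xi_k=h_k$ on vertex coordinates.
   - Call an edge coordinate *small* if $z_k\le2e^{-L}$. On small coordinates, replace $\xi_k$ by $\max\{\xi_k,0\}$.
   - Put $\tau_k=\min\{36\beta,\delta\eta t_k\}$ if $t_k\ge22$ and $k$ is not small, and $\tau_k=0$ otherwise.
   - Update $z_k\gets z_k(1+\xi_k-\tau_k)$ and $F_{ij}\gets F_{ij}(1+\xi_{ij})+\sum_\sigma x_{(\sigma,ij)}\tau_{(\sigma,ij)}$.
3. **Repair.** Let $\psi_k$ be the change in $t_k+\partial_kR$ caused by the move, and estimate it within $2\nu$. Flag $ij$ if some coordinate $k=(\sigma,ij)$ has estimate below $-3\nu$ and now has $t_k<4$. Find a maximal matching of the flagged edges, and lower $y$ by $5\theta$ at every matched vertex.
4. **Normalize.** Scale down the rows, then the columns, of $F$ whose sums exceed their masses, to meet those masses. Add opposite constants to $y_I$ and $y_J$ to make their maxima equal. Replace each $y_i$ by $\max\{y_i,-2\}$.
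5. Set $H\gets(1-L^{-11}\eta)H$.

On termination, round $X$ by (T4).

The transfer $\tau$ moves flow with large slack from a scale into the free plan. It does not affect $X$.

### 6.3 Computational Complexity

**Lemma 4 (Invariants).** *If the randomized subroutines succeed, the following hold initially and after every round.*

- **(I1)** *$\|y\|_\infty\le2$, and $e^{-L}\le z_k\le e^L$ and $v_k\ge0$ for all $k$.*
- **(I2)** *$\eta M_k\le L^2\beta z_k$ on vertex coordinates.*
- **(I3)** *$\Phi\le H$.*

**Theorem 5 (Complexity of POT).** *With probability at least $1-(2n\kappa)^{-10}$, Algorithm 1 and Lemma 1 return an $\varepsilon$-approximate POT solution using*
$$\widetilde O\big(n^2\kappa^{3/4}\big)\ \text{work}\qquad\text{and}\qquad\widetilde O\big(\kappa^{3/4}\big)\ \text{depth}.$$

*Proof sketch.* We ignore powers of $L$.

**Step 1.** Each move gains about $E/\eta\ge\eta H$ relative to the bound $H$.

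**Step 2.** By Lemma 2, the repair shifts about $E/\mu$ vertices by $\theta$ each. The new marginal error costs about $E/\theta$.

**Step 3.** Both losses are below the gain when $\eta\approx\theta\approx\sqrt\mu$. This gives $\mu^{-1/2}$ rounds with $\sqrt{\theta/\mu}\approx\mu^{-1/4}$ solves each.

Full proofs are in Appendices E and F.

## 7 Conclusion

We lowered the exponent of $1/\varepsilon$ in the work and depth bounds of Nguyen et al. (2024) from $1$ to $3/4$. Balanced OT is a special case. The outer method needs only $\widetilde O(\varepsilon^{-1/2})$ rounds, so an implementation of Lemma 3 with near-linear work and polylogarithmic depth would give exponent $1/2$. We leave this open.

## Appendix A: Additional Related Literature

Taking long interior point steps and paying for the few congested edges goes back to Mądry (2013). On sparse unit-capacity instances, his iteration count corresponds to the exponent $3/4$ at one particular inverse-polynomial accuracy. Kathuria et al. (2020) obtain the analogue of exponent $1/2$ using a stronger, sequential flow oracle. The iteration counts in both papers depend polynomially on the number of edges.

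Lee and Sidford (2014) removed the dependence on density by reweighting the barrier, and used exponential potentials to tolerate noisy weights. We borrow both ideas. Their weights control individual constraints, whereas Lemma 2 controls whole matchings of constraints.

The trace in $R$ is the functional underlying the sandwiched Rényi divergence. Our use of it to measure connectivity is inspired by the entropy potential of Khandekar et al. (2007). The phase rotation in the proof of Lemma 2(d) is modelled on the Mermin–Wagner argument from statistical mechanics.

## Appendix B: Proof of Lemma 1

Extend the marginals to $(r,\|c\|_1-s)$ and $(c,\|r\|_1-s)$, both of mass $m$, and pad $C$ with zeros. Every feasible POT plan extends to an OT plan of the same cost.

Conversely, the leading $n\times n$ block of an OT plan $\widetilde X$ satisfies the POT inequalities and has mass $s+\widetilde X_{n+1,n+1}\ge s$. Scaling it to mass $s$ makes it feasible and does not increase its cost. So the two optima agree, and additive errors transfer.

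Multiply the masses by $n/m$ and divide the costs by $\|C\|_{\max}$. Replace each point of mass $a$ by $\lceil a\rceil$ equal copies, leaving at most $2n+1$ points per side. Splitting and merging copies preserve feasibility and cost. An error of $n/\kappa$ becomes $m\|C\|_{\max}/\kappa\le\varepsilon$ in the original units. ∎

## Appendix C: Proof of Lemma 2

Convexity follows from (T1), because $A$ is affine in $w$.

We first derive bounds under the weaker assumptions $Y_i\le2$ and $d_i\le2e^{2q}$. The matrix $N$ is positive definite with nonnegative entries. Jensen's inequality gives $(N^k)_{ii}\le(Y_id_i)^{k/q}$ for $0\le k\le q$. Taking $k=1$, $q-1$ and $q-2$ yields
$$1\le A_{ii}\le2d_i,\qquad Z_{ii}\le Y_i^{2\gamma},\qquad (N^{q-2})_{ii}\le2d_i.\tag{3}$$
Since $Z$ is positive definite, $0\le Z_{ij}\le2$. Also $\sum_jA_{ij}\le2A_{ii}\le4d_i$.

**Claim.** *For a matrix $\varrho$, let $K_{ij}=N_{ij}\varrho_{ij}$ and $T=\sum_{k=0}^{q-2}N^kKN^{q-2-k}$. There is $p\in\mathbb R_+^V$ such that*
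$$(d_id_j)^{-\gamma}|T_{ij}|\le p_i+p_j\ \ \text{for all } i,j,\qquad \sum_id_ip_i^2=O(q^2)\sum_{i,j}A_{ij}|\varrho_{ij}|^2.$$

*Proof.* By treating real and imaginary parts separately, we may assume $\varrho$ is real. Expand $\langle K,T\rangle$ as a sum over closed walks. Each term is a nonnegative weight times a product $\varrho_{ij}\varrho_{i'j'}\le(\varrho_{ij}^2+\varrho_{i'j'}^2)/2$. Therefore
$$\langle K,T\rangle\le q\sum_{i,j}N_{ij}(N^{q-1})_{ij}\varrho_{ij}^2=q\sum_{i,j}A_{ij}Z_{ij}\varrho_{ij}^2\le2q\sum_{i,j}A_{ij}\varrho_{ij}^2.$$

Let $W=N^{(q-2)/2}$, with eigenvalues $W_a$. In an eigenbasis of $N$ we have $T_{ab}=\Lambda_{ab}K_{ab}$, where $0\le\Lambda_{ab}\le q(W_a+W_b)^2$. Define $\Xi_{ab}=T_{ab}/(W_a+W_b)$ in that basis. Then $T=W\Xi+\Xi W$ and $\|\Xi\|_F^2\le q\langle K,T\rangle$. In the original basis, (3) gives
$$|T_{ij}|\le\sqrt{2d_i}\,\|\Xi\mathbf e_j\|_2+\sqrt{2d_j}\,\|\Xi^\top\mathbf e_i\|_2.$$
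Since $d_i^{-\gamma}=O(d_i^{-1/2})$, we may take $p_i$ to be a constant multiple of $d_i^{-1/2}(\|\Xi\mathbf e_i\|_2+\|\Xi^\top\mathbf e_i\|_2)$. ∎

**Part (a).** The bounds follow from (1) and (3). Write $A=\Gamma^\top\Gamma$, where the rows of $\Gamma$ are the vectors $\mathbf e_i^\top$ and $\sqrt{w_{ij}}(\mathbf e_i+\mathbf e_j)^\top$. With $D=\operatorname{diag}(d)$,
$$\partial_{w_{ij}}R+3=\|N^{(q-1)/2}D^{-\gamma}(\mathbf e_i+\mathbf e_j)\|_2^2,\qquad d_iY_i=\|\Gamma D^{-\gamma}N^{(q-1)/2}\mathbf e_i\|_2^2.$$
Gaussian sketches with $\widetilde O(\nu^{-2})$ rows estimate all these squared norms to relative error $\nu/5$. Each row needs $O(q)$ matrix-vector products, each of work $O(n^2)$.

**Part (b).** Let $Q=\operatorname{tr}N^q=\langle Z,A\rangle$. By (1), $\langle z,\nabla R\rangle=R-\operatorname{tr}Z\ge R-2|V|$. Moreover,
$$4\|w\|_1\le\mathbf 1^\top A\mathbf 1\le Q^{1/q}\sum_id_i^{2\gamma}\le1.1\,Q^{1/q}\|d\|_1^{2\gamma}.$$
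Since $1/q+2\gamma=1$, the weighted AM–GM inequality gives
$$Q/q+2\gamma\cdot0.9\|d\|_1\ge0.9\,Q^{1/q}\|d\|_1^{2\gamma}\ge3.1\|w\|_1.$$
Hence $R\ge0.1\|w\|_1+0.2\gamma\|d\|_1\ge\|z\|_1/20$.

**Part (c).** Put $u=\log(1+\xi)$ and follow the path $ze^{tu}$ for $0\le t\le1$. Each $Z_{ij}$ and $Y_i$ is a positive combination of monomials of total absolute degree at most $2q$. So each changes by a factor between $e^{-2q\|u\|_\infty}$ and $e^{2q\|u\|_\infty}$. This proves the bound on $\|\phi\|_\infty$, and shows that (3) holds along the path.

Denote derivatives in $t$ by dots, and sum only over nonzero entries of $A$. By Cauchy–Schwarz on the diagonal entries, $\sum\dot A_{ij}^2/A_{ij}=O(\|\xi\|_z^2)$. We have $\dot N_{ij}=N_{ij}\varrho_{ij}$ with $\varrho_{ij}=\dot A_{ij}/A_{ij}-\gamma(u_i+u_j)$. The bound on row sums gives $\sum A_{ij}\varrho_{ij}^2=O(\|\xi\|_z^2)$. Since
$$\dot Z_{ij}=(d_id_j)^{-\gamma}T_{ij}-\gamma(u_i+u_j)Z_{ij},$$
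the Claim gives $p$ with $|\dot Z_{ij}|\le p_i+p_j$ for all $i,j$, and $\sum d_ip_i^2=O(q^2)\|\xi\|_z^2$.

Next, $Y_i=\sum_jA_{ij}Z_{ij}/d_i$. Cauchy–Schwarz and the bound on row sums give
$$\sum_id_i\dot Y_i^2=O\Big(\sum A_{ij}\dot Z_{ij}^2+\sum\dot A_{ij}^2/A_{ij}+\sum d_iu_i^2\Big)=O(q^2)\|\xi\|_z^2.$$

Now integrate over $t$, noting that $z$ changes by a factor of at most two. This bounds the vertex part of $\|\phi\|_z$. It also gives $|\phi_{ij}|\le\bar p_i+\bar p_j$ with $\sum d_i\bar p_i^2=O(q^2)\|\xi\|_z^2$. The edge part of $\|\phi\|_z$ follows from $\sum_jw_{ij}\le2d_i$. Since $d_i\ge1/2$, the set $\{i:\bar p_i\ge\nu/2\}$ is a cover of the required size.

**Part (d).** Let $f=\pi$ on $I$ and $f=-\pi$ on $J$. For a standard Gaussian $g$, let $\Theta$ be diagonal with entries $\Theta_i=\exp(\sqrt{-1}\,gf_i)$. Apply the Claim with $\varrho_{ij}=\Theta_i-\Theta_j$. Then $K=\Theta N-N\Theta$, and the sum defining $T$ telescopes to $\Theta N^{q-1}-N^{q-1}\Theta$. Hence
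$$Z_{ij}|\Theta_i-\Theta_j|\le p_i+p_j.$$
On an edge, $\mathbb E|\Theta_i-\Theta_j|^2=2(1-e^{-(\pi_i+\pi_j)^2/2})$, which is within constant factors of $\min\{(\pi_i+\pi_j)^2,1\}$. Taking $L^2$ norms in $g$ gives $\bar p$ with
$$Z_{ij}\min\{|\pi_i+\pi_j|,1\}\le\bar p_i+\bar p_j,\qquad\sum d_i\bar p_i^2=O(q^2)\sum w_{ij}\min\{(\pi_i+\pi_j)^2,1\}.$$
If $\partial_{w_{ij}}R\ge-1/2$, then $2Z_{ij}\ge5/2-9/4=1/4$. So $\{i:\bar p_i\ge\nu/16\}$ is the required cover. ∎

## Appendix D: Proof of Lemma 3

We first assume exact solves. Put
$$K=\lceil\sqrt{\vartheta/\mu}\,\rceil,\qquad g_i=\vartheta^{-2}\Big(64\sum_{e\ni i}\omega_eh_e^2+E/|V|\Big),$$
so that $\|g\|_1=O(E/\vartheta^2)$. Start with $B=\emptyset$ and make at most $K$ passes. In each pass, solve
$$\Big(\operatorname{diag}(g)+\sum_{e\notin B}\frac{x_e}{\ell_e}a_ea_e^\top\Big)\pi=\sum_{e\notin B}x_eh_ea_e.$$
This becomes a Laplacian system after flipping signs on $J$ and adding a ground vertex.

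Set $\xi=h-\zeta$ off $B$ and $\xi=0$ on $B$. Then $\operatorname{div}\xi=g\pi$, and
$$\Gamma:=\sum_{e\notin B}\omega_eh_e\zeta_e=\sum_{e\notin B}\omega_e\zeta_e^2+\|\pi\|_g^2\le E.$$
If $\Gamma\ge\delta^2E$, stop. Otherwise, add to $B$ every arc with $|\xi_e|>\beta$, and record $f_e=\xi_e$ for that arc.

**The removed arcs.** Give pairs $(\xi,\pi)$ the squared norm $\|\xi\|_\omega^2+\|\pi\|_g^2$. Consider the subspace of pairs with $\xi'|_B=0$ and $\operatorname{div}\xi'=g\pi'$. For any such pair,
$$\langle h-\xi,\xi'\rangle_\omega-\langle\pi,\pi'\rangle_g=\langle\pi,\operatorname{div}\xi'-g\pi'\rangle=0.$$
So $(\xi,\pi)$ is the orthogonal projection of $(h,0)$ onto this subspace.

These subspaces shrink as $B$ grows. By Pythagoras, the squared distances between successive projections sum to at most $E$. Removing $e$ changes $\xi_e$ from $f_e$ to $0$. Hence
$$\sum_{e\in B}\omega_ef_e^2\le E,\qquad\omega(B)\le E/\beta^2.\tag{4}$$

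**If a pass stops.** Clip $\pi$ to $[-\vartheta,\vartheta]$. Clipping is odd and 1-Lipschitz, so no $|\zeta_e|$ increases. Over the arcs that touch a clipped vertex,
$$\sum\omega_eh_e^2\le\|\pi\|_g^2/64\le\Gamma/64.$$
By Cauchy–Schwarz, clipping lowers $\sum_{e\notin B}\omega_eh_e\zeta_e$ by at most $\Gamma/4$. This gives (D).

**If no pass stops.** In every pass,
$$\|\xi-h\|_\omega^2\le\Gamma+(\delta\beta)^2\omega(B)\le2\delta^2E,\qquad\|\operatorname{div}\xi\|_1\le\sqrt{\|g\|_1\Gamma}=O(E/\vartheta).$$
The average of the $K$ vectors satisfies the same bounds. Its entries are at most $\beta+|f_e|/K$ in absolute value, where $f_e=0$ off $B$.

Clip the average to $[-2\beta,2\beta]$. This does not increase its distance from $h$, and it changes entry $e$ by at most $f_e^2/(\beta K^2)$. Since $x_e\le\omega_e/\mu$, (4) bounds the change in divergence by $2E/(\mu\beta K^2)\le2E/(\beta\vartheta)$. This gives (P).

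**Inexact solves.** Use relative error
$$\iota=\min\Big\{\delta^2/100,\ 1/K,\ \vartheta^{-1}\sqrt{E\mu/\|x\|_1}\Big\}.$$
Each computed pair is then within $\iota\sqrt\Gamma$ of the exact projection for the current set $B$. This has three effects.

- The tested sum $\sum_{e\notin B}\omega_eh_e\zeta_e$ changes by at most $\iota E$.
- The first bound in (4) becomes $2E+2K\iota^2E=O(E)$.
- Each divergence changes by at most $2\iota\sqrt{E\|x\|_1/\mu}\le2E/\vartheta$.

The constants in (P) and (D) absorb these changes. ∎

## Appendix E: Proof of Lemma 4

Initially $S_{ij}\in[2,3]$. Each matrix $A$ has norm at most $1.1$, so $Y_i\le0.55^q$. Thus all $v_k\ge1/2$, and $\Phi\le3n+O(\mu nL)\le4n$. The invariants follow.

Assume they hold at the start of a round. Unless stated otherwise, quantities refer to that moment. Put $U=E/\eta\ge\eta H$.

By (2), $E\ge\mu^5\ge e^{-L/20}$ and there are at most $e^{L/10}$ coordinates. So a sum of terms of size $O(e^{-L}/\mu)$, one per coordinate, is below $L^{-20}E$. We call such sums *negligible*.

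### Step 1: Consequences of the Invariants

On vertex coordinates, $v_k\ge0$ and $\alpha\log z_k\le1/L$ imply $Y_i\le1+2/L$. So every scale is regular, and Lemma 2(a) gives
$$t_k-4\le v_k\le t_k+2,\qquad t_k\ge4\ \Rightarrow\ v_k\ge1/2.\tag{5}$$
Taking $\sigma=\mu$ gives $S\ge-2\mu$. Hence all lengths are at least $\mu$, and all terms of $\Psi$ are nonnegative. Every arc has $|h_e|\le\delta\beta$, so Lemma 3 applies.

We have $\tilde M_k=(1+O(\lambda\nu))M_k$. If $v_k\ge L^{-3}$, then $P(v_k)$ and $\tilde M_k$ are at most $e^{-2L}$, so $\hat z_k=z_k$ and $h_k\le-\eta$.

Since $\langle z,t\rangle\ge-2\|X\|_1\ge-2(n+G)$, Lemma 2(b) gives
$$\mu\|z\|_1=O(\Psi+\mu nL).\tag{6}$$
The loop condition implies $\mu nL\le L^{-142}H$.

Call $k$ *starved* if $\hat z_k>z_k$. Then $h_k\ge\delta\beta/2$, so the starved coordinates have total weight at most $4\|h\|_\omega^2/(\delta\beta)^2\le\|h\|_\omega^2/\eta^2$. Also
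$$\mu P(v_k)\le\mu\tilde M_k=\omega_k(h_k/\eta+2)\le\omega_k(h_k^2/\eta^2+3).$$
Together with (6), these give
$$\Phi+\sum_k\omega_k=O\big(\Psi+\|h\|_\omega^2/\eta^2+\mu nL\big)=O(E/\eta^2).\tag{7}$$

The adjustment of $\xi$ on small coordinates preserves (P). If $h_k\ge0$, it does not increase $|\xi_k-h_k|$. If $h_k<0$, then $\omega_k=\mu z_k$, so its effect is negligible. Its effect on the divergence is negligible in both cases.

In case (P), put $B=\emptyset$ and $\xi'_k=\xi_k-\tau_k$. In case (D), put $\xi'=0$. Let $u=\log(1+\xi')$, so that the move changes $v$ by $\alpha u+\psi$.

By (I2), $\|\xi'\|_\infty\le2L^{-16}$. By Lemma 2(c), each entry of $\nabla R$ changes by $O(L^{-15})$. So regularity and (5) persist throughout the round, and $e^{-L}\le z_k\le2e^L$ after the move.

### Step 2: Change in the Penalty

Let $\mathcal X$ be the set of edge coordinates that are starved or lie in $B$. Then $\omega(\mathcal X)=O(E/(\delta\beta)^2)=O(L^{46}E)$. Define
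$$D_k=\alpha u_k+(z_k/\hat z_k)\psi_k\quad(k\notin B),\qquad D_k=0\quad(k\in B).$$
Let $v^+$ be the value of $v$ after the repair. We claim that
$$\mu\sum_k\big(P(v_k^+)-P(v_k)\big)\le-\mu\langle\tilde M,D\rangle+O(L^{-11})\,\frac{E+\|D\|_\omega^2}{\eta}.\tag{8}$$

Every flagged edge has a matched endpoint. Its slack after the repair is therefore at least $5\theta-2\mu-2\vartheta\ge4\theta$. For a coordinate of an unflagged edge, either the new $t_k$ is at least $4$, or $\psi_k\ge-5\nu$. The repair never lowers $v$. So every edge coordinate satisfies
$$v_k^+\ge1/2\quad\text{or}\quad v_k^+\ge v_k+\alpha u_k+\max\{\psi_k,-5\nu\}.$$

Put $D'_k=D_k-5\nu$ on $\mathcal X$ and $D'_k=D_k$ elsewhere. For any $a\in[0,1]$ we have $a\psi_k-5\nu\le\max\{\psi_k,-5\nu\}$. On vertex coordinates, $v_k^+-v_k=D_k=O(L^{-15})$. Hence every coordinate satisfies
$$v_k^+\ge1/2\quad\text{or}\quad v_k^+\ge v_k+\max\{D'_k,-1/\lambda\}.\tag{9}$$

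For all real $a$, we have $e^{-\max\{a,-1\}}\le1-a+a^2$. Up to a negligible sum, the left side of (8) is therefore at most
$$\mu\sum_k\big(-M_kD'_k+\lambda M_kD_k'^2\big).$$
Three estimates now prove (8).

- Replacing $D'$ by $D$, and doubling the quadratic term, costs $O(\nu)\,\mu\sum_{\mathcal X}M_k$. This is $O(\nu\delta\beta)\,\omega(\mathcal X)/\eta=O(L^{-11})U$.
- Since $\mu M_k\le L^2\beta\omega_k/\eta$ for every $k$, the quadratic term is $O(L^{-11})\|D\|_\omega^2/\eta$.
- By (7) and Cauchy–Schwarz, replacing $M$ by $\tilde M$ in the linear term costs $O(\lambda\nu)\sqrt E\,\|D\|_\omega/\eta$.

### Step 3: Cost of the Repair

Let $F_i$ be the marginal of $F$ at $i$. The function $\Psi$ is affine in $y$, with
$$\partial\Psi/\partial y_i=F_i-2b_i\ge-2.\tag{10}$$
A matching is no larger than any vertex cover. So the repair raises $\Psi$ by at most $20\theta$ times the size of any cover of the flagged edges.

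In case (P), every flagged edge has a coordinate with $|\psi_k|\ge\nu$. Lemma 2(c), summed over the scales, gives a cover of size $O(L^{70})\|\xi'\|_\omega^2/\mu$. By (2), the cost is $O(L^{-11})\|\xi'\|_\omega^2/\eta$.

In case (D), suppose $ij$ is flagged at scale $\sigma$, and put $a=|\pi_i+\pi_j|$. Then $a\ge\nu\sigma$ and $S_{ij}\le4\sigma+a\le5a/\nu$. Since
$$\mu\le20a/\nu\le40\vartheta/\nu\le\theta,$$
some scale $\sigma^*$ lies in $[20a/\nu,40a/\nu]$. For $k=(\sigma^*,ij)$ we have $t_k\le1/4$, so $v_k\ge0$ forces $\partial_kR\ge-1/2$. Also $a/\sigma^*\ge\nu/40$.

Apply Lemma 2(d) to $\pi/\sigma^*$ at each scale $\sigma^*$. On edge coordinates outside $\mathcal X$ we have $\psi_k=\zeta_k$ and $\mu z_k=\omega_k$. We obtain a cover of size
$$O(L^{70})\sum_kz_k\min\{\psi_k^2,1\}=O(L^{70})\,\frac{E+\omega(\mathcal X)}{\mu}=O(L^{116})\,\frac E\mu.$$
By (2), the cost is $O(L^{-11})U$.

### Step 4: Progress of a Dual Move

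The move changes $\Psi$ by $\omega_e\zeta_e$ for each free arc, and by $2\omega_e\zeta_e$ for each other arc. The arcs in $B$ contribute at most $4\vartheta\,\omega(B)/\mu=O(L^{-11})U$.

We have $D_k=\zeta_k$ on edge coordinates outside $B$, and $D_k=0$ elsewhere. In particular $\|D\|_\omega^2=O(E)$. Adding (8) and the repair cost, and using the definition of $h$, gives
$$\Delta\Phi\le-\frac1\eta\sum_{e\notin B}\omega_eh_e\zeta_e+O(L^{-11})U\le-\tfrac14L^{-10}U.\tag{11}$$

### Step 5: Progress of a Primal Move

Let $h_0$ be the restriction of $h$ to the free and ground arcs, and $h_1$ its restriction to the coordinates. Put $\chi=\xi-h$, so that $\|\chi\|_\omega=O(\delta\sqrt E)$.

The new marginal error is $\rho(1+\xi)+\operatorname{div}\xi$, where the first term uses the entries of $\xi$ on ground arcs. The function $G$ is 12-Lipschitz in $\rho$ for the $\ell_1$ norm. Hence the move changes $\Psi$ by at most $T_1+T_2+T_3$, where
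$$T_1=-\langle h_0,\xi\rangle_\omega/\eta+24\|\operatorname{div}\xi\|_1,$$
$$T_2=\mu\sum_kz_k\big(2v_k\xi'_k+\tau_k(t_k+3)\big),\qquad T_3=2\mu\langle z(1+\xi'),\ \alpha u+\psi\rangle.$$

**The term $T_1$.** Since $\eta/(\beta\vartheta)=L^{-3}$, property (P) gives
$$T_1\le-\|h_0\|_\omega^2/\eta+O(L^{-3})U.\tag{12}$$

**The term $T_2$.** Write the bracket in $T_2$ as $2v_kh_k+2v_k\chi_k-\tau_k(2v_k-t_k-3)$. Since $h_k+\eta\le0$ whenever $v_k\ge L^{-3}$, (7) and Cauchy–Schwarz give
$$2\mu\sum_kz_kv_kh_k\le-2\eta\mu\langle z,v\rangle+O(L^{-3})U.$$

If $\tau_k=0$, then either $v_k\le24$, or $k$ is small and $v_k=O(1/\mu)$. By (7), the terms $2\mu z_kv_k\chi_k$ of these coordinates sum to $O(\delta)U$.

If $\tau_k>0$, then $t_k\ge22$ and $\omega_k=\mu z_k$. By (5),
$$2v_k\chi_k-\tau_k(2v_k-t_k-3)\le\Big(3t_k|\chi_k|-\frac{\tau_kt_k}4\Big)-\frac{\tau_kt_k}4\le\frac{9\chi_k^2}{\delta\eta}-\frac{\tau_k^2}{4\delta\eta}.$$
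To bound the parenthesis, use $|\chi_k|\le3\beta$ when $\tau_k=36\beta$, and complete the square when $\tau_k=\delta\eta t_k$. Summing gives
$$T_2\le-2\eta\mu\langle z,v\rangle-\frac{\|\tau\|_\omega^2}{4\delta\eta}+O(L^{-3})U.\tag{13}$$

**The term $T_3$ and the penalty.** Here $\psi$ is the change in $\nabla R$. We have $\|\xi'\|_\omega=O(\sqrt E+\|\tau\|_\omega)$. By Lemma 2(c), both $\sqrt\mu\,\|\psi\|_z$ and $\|D\|_\omega$ are $O(L)\|\xi'\|_\omega$. The definitions of $D$ and $h$ give the identity
$$T_3-\mu\langle\tilde M,D\rangle=-\frac{\langle h_1,D\rangle_\omega}\eta-2\alpha\mu\langle\hat z-z,u\rangle+2\mu\langle z\xi',\alpha u+\psi\rangle.$$
The last two terms are $O(L^{46}E+L\|\xi'\|_\omega^2)$. By (2), these terms, the error in (8) and the repair cost together amount to
$$O(L^{-9})(E+\|\tau\|_\omega^2)/\eta.\tag{14}$$

Convexity of $R$ gives $\langle\xi',\psi\rangle_z\ge0$. Both $\|\xi'-h_1\|_\omega$ and $\|u-h_1\|_\omega$ are $O(\delta\sqrt E+\|\tau\|_\omega)$. Therefore
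$$\begin{aligned}\langle h_1,D\rangle_\omega&\ge\alpha\langle h_1,u\rangle_\omega+\mu\langle h_1-\xi',\psi\rangle_z\\&\ge\alpha\|h_1\|_\omega^2-O(L)\big(\delta\sqrt E+\|\tau\|_\omega\big)\big(\sqrt E+\|\tau\|_\omega\big)\\&\ge\alpha\|h_1\|_\omega^2-O(L^{-3})E-\|\tau\|_\omega^2/(8\delta).\end{aligned}\tag{15}$$
The last line uses the AM–GM inequality and $L^2\delta=L^{-3}$.

**The total.** When we combine (12)–(15), the terms involving $\tau$ have a nonpositive sum. Moreover,
$$\|h_0\|_\omega^2=\eta^2\big(\langle F,S+3\mu\rangle+4G\big).$$
It follows that
$$\Delta\Phi\le-\tfrac12\eta\Psi-\alpha\|h\|_\omega^2/\eta+O(L^{-3})U.$$
Substitute $U=\|h\|_\omega^2/\eta+\eta H$ and apply (7). For an absolute constant $c_1>0$,
$$\Delta\Phi\le-c_1L^{-2}\eta\Phi+O(L^{-3})\eta H.\tag{16}$$

### Step 6: Restoring the Invariants

By (9), $v^+\ge-1$. So (5) gives $S\ge-3\mu$ after the repair. Also $\|y\|_\infty\le3$ at that point. We check that normalization does not increase $\Psi$.

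- Scaling $F$ removes mass from edges $ij$ at a vertex $i$ with $F_i>b_i$, and hence $\rho_i>0$. Per unit removed, $G$ changes by at most $-(10+y_i)+(4-y_j)\le0$. The term $\langle F,S+3\mu\rangle$ does not increase.
- The opposite shifts leave $S$ unchanged. They leave $G$ unchanged because $\sum_I\rho_i=\sum_J\rho_j$. Afterwards, $\max_iy_i\le(1+3\mu)/2$.
- Raising entries to $-2$ does not increase $\Psi$, by (10) and $F_i\le b_i$.

Every edge at a raised vertex ends with slack at least $1\ge4\theta$. So the penalty increases only negligibly, and $v\ge-1$ still holds. Now $\|y\|_\infty\le2$. Since $\Phi\le H$ held at the start, either (11) or (16) shows that the new potential is at most $(1-L^{-11}\eta)H$. This proves (I3).

The move at most doubles $z$, so (6) shows that the new $\mu\|z\|_1$ is $O(n)$. Hence $z_k\le e^L$, and the new $\Psi$ is at least $-O(n)$. By (I3), the new penalties satisfy $P(v_k)=O(n/\mu)<e^L$. Thus $v_k>0$, which proves (I1).

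Only a primal move affects (I2). Fix a vertex coordinate $k=(\sigma,i)$. If $\eta M_k<L^2\beta z_k/2$, the invariant persists, because $M_k/z_k$ changes by a factor $1+O(L^{-10})$.

Otherwise $h_k\ge L^2\beta/4$. Every monomial of $Y_i$ has nonnegative exponents in $w$, of total at most $q$. Its exponents in $d$ are nonpositive with total $-q$, and the exponent of $d_i$ is at most $-1$. So $Y_i$ is multiplied by at most
$$(1+2\beta)^q(1-2\eta)^{-q}(1+L^2\beta/4)^{-1}\le1.$$
Thus both $v_k$ and $z_k$ increase, and (I2) persists. ∎

## Appendix F: Proof of Theorem 5

**Accuracy.** At termination, $\Psi\le H\le n/(\kappa L)$. The bounds (5) and (6) depend only on (I1), so they still hold. They give
$$\begin{aligned}\langle C,X\rangle+10\|\rho^+\|_1+4\|\rho^-\|_1-\langle b,y\rangle&=\langle X,S\rangle+G\\&\le\Psi+4\mu\|z\|_1=O\big(n/(\kappa L)\big).\end{aligned}$$
Since $S\ge-2\mu$, every feasible plan costs at least $\langle b,y\rangle-2\mu n$. Rounding by (T4) adds at most $2\|\rho\|_1$ to the cost of $X$. The output is therefore feasible and within $O(n/(\kappa L))\le n/\kappa$ of optimal. Lemma 1 turns it into an $\varepsilon$-approximate POT solution.

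**Work and depth.** There are $O(L^{12}/\eta)=\widetilde O(\kappa^{1/2})$ rounds. Each uses $\lceil\sqrt{\vartheta/\mu}\,\rceil=\widetilde O(\kappa^{1/4})$ Laplacian solves on a network with $O(n^2L)$ arcs. Since $\|x\|_1=O(n)$ and $E\ge e^{-L/20}$, the accuracy required in Appendix D satisfies $\log(1/\iota)=O(L)$.

By (T2), each solve takes $\widetilde O(n^2)$ work and $\widetilde O(1)$ depth. By Lemma 2(a) and (T3), so does the rest of a round. The totals are $\widetilde O(n^2\kappa^{3/4})$ work and $\widetilde O(\kappa^{3/4})$ depth.

**Success probability.** Run each subroutine with fresh randomness and failure probability at most $e^{-L}$, at a further cost polynomial in $L$. For linear solves, this is done by repeating the solver and keeping the output with the best quadratic objective. There are at most $e^{L/2}$ calls. All of them succeed with probability at least $1-e^{-L/2}\ge1-(2n\kappa)^{-10}$. ∎
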